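\documentclass[prl,showpacs,showkeys]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A Sharp Mean-Field Bound on the Dynamic Range of Homogeneous
Two-State Excitable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Excitable networks are believed to code the widest range of stimuli at
their critical point, and Kinouchi and Copelli conjectured that random
networks benefit least from this effect. Here we prove versions of both
statements for two-state elements without a refractory period (the
contact process with an external stimulus). The networks are
vertex-transitive, with symmetric weights and a finite critical
branching ratio $\sigma_c$. We confine the whole response curve between
two explicit curves that depend on the network only through $\sigma_c$.
It follows that, on the approach to criticality, the 10\%--90\% dynamic
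range reaches at least the mean-field value of 28.6~dB whenever
$\sigma_c<71/9$. This covers all hypercubic lattices and regular trees,
and the constant is optimal. For any other $\sigma_c$ the comparison
holds with cutoffs close enough to 0\% and 100\%. If $\sigma_c\le1.01$,
as on lattices of any dimension with a long enough coupling range, the
dynamic range peaks exactly at the critical point. The proofs require no
knowledge of the critical exponents.
\end{abstract}

\pacs{87.18.Sn, 87.19.La, 05.70.Jk, 05.50.+q, 02.50.Ey}
\keywords{Dynamic range, Excitable media, Criticality, Contact process,
Psychophysics, Correlation inequalities}

\maketitle

A sense organ must report intensities that differ by many powers of ten,
using cells that saturate after one or two. Psychophysics describes the
resulting compression with power laws and logarithms~\cite{Stevens}. A
microscopic theory should explain how it arises from the interaction of
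the cells, and which arrangements of cells do it best.

Kinouchi and Copelli~\cite{KC} proposed that the compression is a
critical phenomenon. In a random network of excitable elements they
found, by simulation and mean-field theory, that the dynamic range is
largest at the transition to self-sustained activity. They also
conjectured that the random network gives a lower bound for this
enhancement, so that structured networks should do better.

Both ideas have since been tested. Cortical cultures show their widest
dynamic range when they produce critical avalanches~\cite{Shew}.
Simulations on hypercubic lattices give a peak at the transition, whose
height decreases with the dimension~\cite{Assis}. Approximate theories
for complex networks also place the peak at the transition, but find that
unequal degrees lower it~\cite{Larremore}. The conjectured bound is
therefore a statement about homogeneous networks. The location of the
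peak is not automatic either. A related measure of sensitivity keeps
growing beyond the critical point of the one-dimensional contact
process~\cite{Cassandro}, and a finite observation time can move the
optimum~\cite{Azizpour}.

Rigorous theory has dealt with exponents. The differential inequalities
of Aizenman and Barsky~\cite{AB}, extended to the contact process by
Bezuidenhout and Grimmett~\cite{BG91} and to all transitive graphs by
Aizenman and Jung~\cite{AJ}, show that the critical response to a weak
stimulus $r$ is at least a constant times $\sqrt r$. This does not decide
either question. The dynamic range is a ratio of two stimuli, both read
at finite response, and increasing the coupling lowers both of them. To
our knowledge, neither statement has been proved beyond mean-field
theory.

In this paper we study the contact process with a stimulus, which is the
standard minimal model of the phenomenon~\cite{Munoz}. We obtain an
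inequality for its equation of state that holds on every homogeneous
network with a phase transition, at every coupling and stimulus. From it
we deduce the conjectured lower bound, and the exact location of the
peak, under explicit conditions on the critical coupling.

The elements $i$ form a countable set, with weights $J_{ij}=J_{ji}\ge0$,
$J_{ii}=0$ and $\sum_jJ_{ij}=1$. The network is {\em homogeneous\/}: any
element can be sent to any other by a permutation that preserves the
weights. A vertex-transitive graph of degree $K$, with $J_{ij}=1/K$ on
its edges, is an example. Each element is resting or active, and time is
continuous. An active element returns to rest at rate $1$. If $A$ is the
set of active elements, a resting element $i$ becomes active at rate
\[
r+\sigma J_i(A),\qquad J_i(A)=\sum_{j\in A}J_{ij}\le1 ,
\]
where $r$ is the stimulus and $\sigma$ the branching ratio. For $r>0$
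there is a unique stationary state~\cite{AJ}, and the response
$F=F(\sigma,r)$ is its density of active elements. The spontaneous
activity is $F_0(\sigma)=\lim_{r\to0}F(\sigma,r)$.

An {\em avalanche\/} is the process $A_t$ with $r=0$, started from a
finite set. Its size is $S=\int_0^\infty|A_t|\,dt$, and $\chi(\sigma)$ is
the mean size starting from a single element $o$. The critical point is
$\sigma_c=\sup\{\sigma:\chi(\sigma)<\infty\}$, which is also the
threshold for $F_0>0$~\cite{AJ}. We assume throughout that
$\sigma_c<\infty$, and we will see that $\sigma_c\ge1$. The reduced
coupling is $s=\sigma/\sigma_c$.

For $0<y<1$, let $r_y$ be the stimulus whose response is $F_0+y(1-F_0)$.
The dynamic range with cutoff $x<1/2$ is
\[
\Delta_x(\sigma)=10\log_{10}\left(r_{1-x}/r_x\right),
\]
and $\Delta=\Delta_{0.1}$ is the usual 10\%--90\% range~\cite{KC}.

In a random network of large connectivity every element feels the mean
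activity, so $F=(1-F)(r+\sigma F)$. We write this as $r=m_\sigma(F)$,
where
\begin{equation}
\label{mf}
m_\sigma(F)=U(F)\,[1-\sigma(1-F)],\qquad U(F)=\frac{F}{1-F}.
\end{equation}
The mean-field equation of Ref.~\cite{KC} takes the same form, in the
variables $nF$ and $nr$, when its number of states $n$ is large. The
critical point of Eq.~(\ref{mf}) is $1$, and for $s\le1$ the dynamic
range is $\Delta_x^{\rm MF}(s)=10\log_{10}[m_s(1-x)/m_s(x)]$. For $x=0.1$
it rises from $10\log_{10}81\approx19.1$~dB for uncoupled elements to
$10\log_{10}729\approx28.6$~dB at criticality.

\medskip\noindent{\bf Theorem 1.} {\em On every homogeneous network with
$\sigma_c<\infty$, for all $\sigma\ge0$ and $r>0$, the response
satisfies}
\begin{equation}
\label{main}
m_\sigma(F)\;\le\;r\;\le\;m_s(F)\,\frac{1+s(1-F)}{1+\sigma(1-F)}\;.
\end{equation}

\medskip
The left inequality is the familiar mean-field bound, and the new content
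is on the right. Since $s\le\sigma$, the last factor is at most one. So
every network responds at least as strongly as the random network at the
same reduced coupling, at every stimulus level. The two sides of
Eq.~(\ref{main}) merge as $\sigma_c\to1$. Letting $r\to0$ recovers the
bounds
\begin{equation}
\label{theta}
1\le\sigma\,[1-F_0(\sigma)]\le\sigma_c\qquad(\sigma\ge\sigma_c).
\end{equation}

The last factor in Eq.~(\ref{main}) is what settles the conjecture. A
network with $\sigma_c>1$ needs a stronger coupling to become critical,
and so it can saturate earlier than the random network. The factor shows
that the same correlations that delay the transition also improve the
response to weak stimuli, by enough to outweigh this loss.

\medskip\noindent{\bf Theorem 2.} {\em Consider a homogeneous network
and a cutoff $x$ such that
\begin{equation}
\label{cond}
\sigma_c+1<\frac1x-\frac1{1-x}\,,
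\end{equation}
and put $Q(u)=(1-xu)(1+(1-x)u)$. Then, for every $\sigma<\sigma_c$,
\begin{equation}
\label{range}
\Delta_x(\sigma)\ge\Delta_x^{\rm MF}(s)+10\log_{10}\frac{Q(\sigma)}{Q(s)}
\ge\Delta_x^{\rm MF}(s).
\end{equation}
The second inequality is strict if $\sigma>0$ and $\sigma_c>1$. The limit
$\Delta_x^c=\lim_{\sigma\uparrow\sigma_c}\Delta_x(\sigma)$ exists in
$(0,\infty]$, and equals $\Delta_x(\sigma_c)$ if $F_0(\sigma_c)=0$. In
particular, if $\sigma_c<71/9$, the critical 10\%--90\% range satisfies
\begin{equation}
\label{crit}
\Delta^c\ge10\log_{10}729
+10\log_{10}\left[1+\frac{(\sigma_c-1)(71-9\sigma_c)}{171}\right].
\end{equation}
If $\sigma_c<10/9$, then also
$\Delta^c\le10\log_{10}[729/(10-9\sigma_c)]$.}

\medskip
Condition~(\ref{cond}) holds on every network once $x\le1/(\sigma_c+3)$.
For the usual cutoff it reads $\sigma_c<71/9\approx7.89$, and the
standard networks satisfy it. One has $1<\sigma_c\le4$ on $\mathbb Z^d$
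for every $d$, and $1<\sigma_c\le K/(K-2)$ on the regular tree of degree
$K\ge3$~\cite{HL,Liggett99}. The triangular lattice contains
$\mathbb Z^2$, so its $\sigma_c$ is at most $6$. Any infinite connected
transitive graph of degree at most four contains a copy of $\mathbb Z$,
so $\sigma_c\le4\times1.942<71/9$~\cite{Liggett95}.

Regular trees are the local limits of random regular graphs, and their
$\sigma_c$ tends to $1$ as $K\to\infty$. By the last statement of
Theorem~2, their critical range tends to $10\log_{10}729$. The
random-network value is thus exactly the infimum over all homogeneous
networks with $\sigma_c<71/9$.

\medskip\noindent{\bf Theorem 3.} {\em On every homogeneous network with
$\sigma_c\le1.01$,
\begin{equation}
\label{peak}
\Delta(\sigma)\le\Delta^c-\min\{3|\sigma-\sigma_c|,\;0.1\}
\qquad\text{for all }\sigma\ne\sigma_c .
\end{equation}
In particular, if $F_0(\sigma_c)=0$, the critical point is the unique
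global maximum of the dynamic range.}

\medskip
The condition on $\sigma_c$ holds on regular trees of degree $K\ge202$,
and on $\mathbb Z^d$ for large $d$~\cite{Griffeath}. It also holds in
{\em every\/} dimension if each element is coupled uniformly to all
others in a large enough box around it~\cite{BDS}. On these networks, and
on every nearest-neighbour $\mathbb Z^d$ and regular tree, it is known
that $F_0(\sigma_c)=0$~\cite{BG90,BGray,MSZ}. Theorem~3 therefore applies
to one- and two-dimensional media, whose critical exponents are not known
rigorously and are not expected to be classical.

We now derive these results. Fix $\sigma$ and $r>0$, and let $\eta$ be
the active set in the stationary state. By the self-duality of the
contact process~\cite{Liggett99,AJ}, for every finite set $A$,
\begin{equation}
\label{dual}
P(\eta\cap A=\emptyset)=E_A\,e^{-rS}=:e^{-f(A)},
\end{equation}
where $E_A$ refers to the avalanche started from $A$. We write
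$f_{\sigma,r}$ when the parameters matter. By homogeneity $f$ takes the
same value $\ell=-\ln(1-F)$ on all single elements.

Equation~(\ref{dual}) gives $F=E_{\{o\}}(1-e^{-rS})$. Hence $F\le\chi r$,
and $F/r\to\chi$ as $r\to0$. Moreover $F$ is concave and strictly
increasing in $r$, with limit $1$. Its inverse, which we denote by
$r=R(\sigma,F)$, is convex and increasing on $F_0(\sigma)<F<1$.

For a function $g$ on finite sets, put
$\nabla_ig(A)=g(A\cup\{i\})-g(A\setminus\{i\})$. The generator of the
avalanche and its exponential form $H_\sigma g=e^gL_\sigma e^{-g}$ are
\begin{align}
L_\sigma g(A)&=-\sum_{i\in A}\nabla_ig(A)
+\sigma\sum_{i\notin A}J_i(A)\,\nabla_ig(A),\nonumber\\
H_\sigma g(A)&=\sum_{i\in A}\left(e^{\nabla_ig(A)}-1\right)
-\sigma\sum_{i\notin A}J_i(A)\left(1-e^{-\nabla_ig(A)}\right).\label{H}
\end{align}
Since $\sum_iJ_i(A)=|A|$, the total jump rate is at most $(1+\sigma)|A|$,
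so the avalanche does not explode. Conditioning on its first jump in
Eq.~(\ref{dual}) gives
\begin{equation}
\label{HJ}
H_\sigma f(A)=r|A|\qquad\text{for every finite }A.
\end{equation}

We need one correlation inequality, due to van den Berg, H\"aggstr\"om
and Kahn (Theorem~3.3 of Ref.~\cite{BHK}). It concerns a contact process
with site-dependent rates and a deterministic initial state. Conditioned
on any given set of sites being at rest at time $t$, the other sites are
positively associated at that time. The stimulus fits this setting if we
attach a permanently active source to each element. Conditioning on
$A\cap B$ being at rest and letting $t\to\infty$, we obtain
$f(A\cup B)+f(A\cap B)\le f(A)+f(B)$. Thus $\nabla_if(A)$ can only
decrease when $A$ grows, and
\begin{equation}
\label{sub}
0\le\nabla_if(A)\le\ell .
\end{equation}
For $0\le a\le\ell$, convexity of the exponential gives
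\begin{equation}
\label{chord}
e^a-1\le\frac a\ell\,U(F),\qquad 1-e^{-a}\ge\frac a\ell\,F .
\end{equation}

The next lemma compares different couplings. Part (i) is the integrated
form of a known differential inequality~\cite{AB,AJ}. Part (ii) is
related to Vanneuville's comparison for percolation in an external
field~\cite{Vanneuville}, which is the closest precursor of the bound
$r\le m_s(F)$.

\medskip\noindent{\bf Lemma.} {\em Let $0\le\sigma_1<\sigma_2$ and $r>0$.

(i) $F(\sigma_1,r)\le F(\sigma_2,r)\le
F\big(\sigma_1,\,r+(\sigma_2-\sigma_1)F(\sigma_2,r)\big)$.

(ii) Suppose $\sigma_1>0$. Let $F_1=F(\sigma_1,r)$, and define $F_2$ by
$\sigma_2(1-F_2)=\sigma_1(1-F_1)$. Then
$F\big(\sigma_2,\,r\,U(F_2)/U(F_1)\big)\ge F_2$.}

\medskip\noindent{\em Proof.} We first note a comparison principle.
Suppose that $g\ge0$, $g(\emptyset)=0$ and $H_\sigma g(A)\le r|A|$ for
all finite $A$. Then $\exp[-g(A_t)-r\int_0^t|A_u|\,du]$ is a bounded
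supermartingale, so $e^{-g(A)}\ge E_A[e^{-rS};A_t=\emptyset]$. An
avalanche that never ends has $S=\infty$, and so letting $t\to\infty$
gives $g\le f_{\sigma,r}$.

For (i), the second sum in Eq.~(\ref{H}) lies between $0$ and $F|A|$ when
$g=f$, by Eq.~(\ref{sub}). Therefore
\[
H_{\sigma_2}f_{\sigma_1,r}(A)\le r|A|,\qquad
H_{\sigma_1}f_{\sigma_2,r}(A)\le
\left[r+(\sigma_2-\sigma_1)F(\sigma_2,r)\right]|A| .
\]
The comparison principle, evaluated at $A=\{o\}$, gives both
inequalities.

For (ii), let $\ell_k=-\ln(1-F_k)$ and $\kappa=\ell_2/\ell_1>1$. The
quantity $e^{\kappa a}-1$ is a convex function of $e^a-1$, and
$1-e^{-\kappa a}$ is a concave function of $1-e^{-a}$. Both vanish at
$a=0$. Hence, for $0\le a\le\ell_1$,
\[
e^{\kappa a}-1\le\frac{U(F_2)}{U(F_1)}\,(e^a-1),\qquad
1-e^{-\kappa a}\ge\frac{F_2}{F_1}\,(1-e^{-a}).
\]
By the definition of $F_2$ we have
$\sigma_2F_2/F_1=\sigma_1U(F_2)/U(F_1)$. So Eq.~(\ref{HJ}) gives
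$H_{\sigma_2}(\kappa f_{\sigma_1,r})(A)\le r|A|\,U(F_2)/U(F_1)$. The
comparison principle at $A=\{o\}$ finishes the proof.\hfill$\square$

\medskip
Part (i) has two consequences. First, for $\sigma_1<\sigma_2$ and
$F_0(\sigma_2)<F<1$,
\begin{equation}
\label{lip}
0\le R(\sigma_1,F)-R(\sigma_2,F)\le(\sigma_2-\sigma_1)F .
\end{equation}
Second,
$F(\sigma_2,r)\le\chi(\sigma_1)[r+(\sigma_2-\sigma_1)F(\sigma_2,r)]$, so
$\chi(\sigma_2)$ is finite whenever
$(\sigma_2-\sigma_1)\chi(\sigma_1)<1$. This gives the standard bound
$\chi(\sigma)\ge1/(\sigma_c-\sigma)$ for $\sigma<\sigma_c$. In particular
$\chi$ diverges as $\sigma\uparrow\sigma_c$, and $\sigma_c\ge1$ because
$\chi(0)=1$.

\medskip\noindent{\em Proof of Theorem 1.} For $i\ne j$ let
$\ell_{ij}=f(\{i,j\})-\ell$. This is symmetric in $i$ and $j$, and it
equals $\nabla_if(\{j\})$. Equation~(\ref{HJ}) at $A=\{o\}$ reads
\begin{equation}
\label{single}
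r=U(F)-\sigma\tilde F,\qquad
\tilde F=\sum_{i\ne o}J_{io}\left(1-e^{-\ell_{io}}\right)\le F .
\end{equation}
This proves the left inequality in Eq.~(\ref{main}), and also the right
one if $\sigma=0$. Assume from now on that $\sigma>0$.

The idea is to average Eq.~(\ref{HJ}) over the states visited by an
almost critical avalanche, in the spirit of the process seen from a
typical active site~\cite{Swart}. Choose an auxiliary coupling
$0<\sigma'<\sigma_c$, and put
\[
\langle g\rangle=E^{\sigma'}_{\{o\}}\int_0^\infty g(A_t)\,dt ,\qquad
\chi=\chi(\sigma')=\langle|A|\rangle<\infty .
\]
The function $f$ still refers to $(\sigma,r)$. If $g(\emptyset)=0$ and
$g$ has bounded increments, then
\begin{equation}
\label{dynkin}
\langle L_{\sigma'}g\rangle=-g(\{o\}).
\end{equation}
Indeed, both $|g|$ and $|L_{\sigma'}g|$ are at most a constant times
$|A|$. So we may apply Dynkin's formula up to time $T$, and let
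$T\to\infty$ along a sequence on which $E|A_T|\to0$. We use
Eq.~(\ref{dynkin}) for three choices of $g$.

The choice $g=|A|$ gives
\begin{equation}
\label{count}
\sigma'\Big\langle\sum_{i\notin A}J_i(A)\Big\rangle=\chi-1 .
\end{equation}

Next define $v$ by $\langle\sum_{i\in A}\nabla_if\rangle=v\ell\chi$, so
that $0\le v\le1$ by Eq.~(\ref{sub}). The choice $g=f$ gives
\begin{equation}
\label{balance}
\sigma'\Big\langle\sum_{i\notin A}J_i(A)\nabla_if\Big\rangle
=\ell\,(v\chi-1).
\end{equation}
We insert the bounds~(\ref{chord}) into Eq.~(\ref{HJ}) and average. The
result is $r\chi\le v\chi U(F)-(\sigma/\sigma')F(v\chi-1)$, that is,
\begin{equation}
\label{key}
r\le v\,m_{\sigma/\sigma'}(F)+\frac{\sigma F}{\sigma'\chi}\,.
\end{equation}

It remains to bound $v$. For $i\ne j$ let
$w_{ij}=J_{ij}(1-\ell_{ij}/\ell)\ge0$, and let $w_{ii}=0$. These weights
are symmetric, and $w=\sum_iw_{ij}\le1$ does not depend on $j$. By
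Eqs.~(\ref{chord}) and~(\ref{single}),
\begin{equation}
\label{w}
w\ge1-\tilde F/F .
\end{equation}
Put $X=\langle\sum_{j\in A}\sum_{i\notin A}w_{ij}\rangle$. If $j\in A$
and $i\notin A$, then $\nabla_if(A)\le\nabla_if(\{j\})=\ell_{ij}$, and so
$J_{ij}\nabla_if(A)\le\ell\,(J_{ij}-w_{ij})$. Equations~(\ref{count})
and~(\ref{balance}) then give $v\chi-1\le\chi-1-\sigma'X$, or
\begin{equation}
\label{vX}
v\le1-\sigma'X/\chi .
\end{equation}

The third choice is $g(A)=\sum_{i,j\in A}w_{ij}$, summed over ordered
pairs. Its increments are at most $2$, and $g(\{o\})=0$. Since
$J_i(A)\le1$,
\[
L_{\sigma'}g(A)\le-2g(A)+2\sigma'\sum_{i\notin A}\sum_{j\in A}w_{ij}.
\]
Equation~(\ref{dynkin}) therefore gives $\langle g\rangle\le\sigma'X$. On
the other hand $\langle g\rangle+X=w\chi$, so $X\ge w\chi/(1+\sigma')$.
Combining this with Eqs.~(\ref{w}) and~(\ref{vX}),
\begin{equation}
\label{v}
v\le\frac{1+\sigma'\tilde F/F}{1+\sigma'}\,.
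\end{equation}

Now let $\sigma'\uparrow\sigma_c$ along a sequence on which $v$ converges
to some $v_*\in[0,1]$. Since $\chi\to\infty$, Eq.~(\ref{key}) becomes
$r\le v_*m_s(F)$. As $r>0$, this forces $m_s(F)>0$. The ratio
$W=r/m_s(F)$ is at most $v_*$, so Eq.~(\ref{v}) gives
\[
(1+\sigma_c)W\le1+\sigma_c\tilde F/F .
\]
Substituting $r=W[U(F)-sF]$ into Eq.~(\ref{single}) and dividing by $sF$,
we find
\[
\sigma_c\frac{\tilde F}{F}=W+\frac{1-W}{s(1-F)}\,.
\]
The last two relations yield $s(1-F)(\sigma_cW-1)\le1-W$. This is
$W\le[1+s(1-F)]/[1+\sigma(1-F)]$, as claimed.\hfill$\square$

\medskip\noindent{\em Proof of Theorem 2.} For $\sigma<\sigma_c$ we have
$F_0=0$, so $r_y=R(\sigma,y)$. Condition~(\ref{cond}) implies
$\sigma_cx<1$. The two sides of Eq.~(\ref{main}) give
\[
r_{1-x}\ge m_s(1-x)\,\frac{1-\sigma x}{1-sx}\,,\qquad
r_x\le m_s(x)\,\frac{1+s(1-x)}{1+\sigma(1-x)}\,.
\]
Dividing them proves the first inequality in Eq.~(\ref{range}). The
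second inequality and its strictness follow from Eq.~(\ref{cond}) and
\[
Q(\sigma)-Q(s)=(\sigma-s)\,x(1-x)
\left[\frac1x-\frac1{1-x}-\sigma-s\right].
\]

Both $r_x$ and $r_{1-x}$ are monotone in $\sigma<\sigma_c$, and
$r_{1-x}\ge m_{\sigma_c}(1-x)>0$. Hence $\Delta_x^c$ exists. If
$F_0(\sigma_c)=0$, it equals $\Delta_x(\sigma_c)$ by Eq.~(\ref{lip}).
Setting $x=0.1$ and letting $s\to1$ gives Eq.~(\ref{crit}). Finally, if
$\sigma_c<10/9$, Eq.~(\ref{main}) bounds the limit of $r_{0.9}/r_{0.1}$
by $m_1(0.9)/m_{\sigma_c}(0.1)=729/(10-9\sigma_c)$.\hfill$\square$

\medskip\noindent{\em Proof of Theorem 3.} Write
$G(\sigma)=r_{0.9}/r_{0.1}$, $R_c(F)=R(\sigma_c,F)$ and
$\delta=|\sigma-\sigma_c|$. By Eq.~(\ref{theta}), $F_0(\sigma_c)<0.01$.
So $R_c$ is defined and convex on $[0.01,1)$, where Theorem~1 gives
$m_{1.01}\le R_c\le m_1$. In particular
\[
R_c(0.1)\le1/90,\qquad R_c(0.9)\ge8.09 .
\]
By Eq.~(\ref{lip}) and Theorem~2,
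\[
G_c:=10^{\Delta^c/10}=R_c(0.9)/R_c(0.1)\ge729 .
\]
We distinguish four regimes.

{\em Weak coupling, $\sigma\le0.98$.} Equation~(\ref{main}) gives
$G\le81/(1-0.9\sigma)<687$.

{\em Just below the transition, $0.98<\sigma<\sigma_c$.} Here
$\delta<0.03$ and $s\ge\sigma/1.01$. Theorem~1 gives
\[
R(\sigma,0.07)\le m_{\sigma/1.01}(0.07)\le0.57\,m_\sigma(0.1)
\le0.57\,R(\sigma,0.1).
\]
The middle inequality is linear in $\sigma$ and holds for
$\sigma\ge0.97$. Let $d=0.9\,\delta/\sigma$, so that
$0.89\,\delta\le d<0.03$. By convexity of $R$ on $[0.07,0.1]$, and by
direct calculation for $U$,
\[
R(\sigma,0.1-d)\le(1-14d)\,R(\sigma,0.1),\qquad
U(0.1-d)\ge(1-11.2\,d)\,U(0.1).
\]
Since $\sigma(0.9+d)=0.9\,\sigma_c$, part (ii) of the Lemma applies with
$F_1=0.1-d$ and $F_2=0.1$. It gives
\[
R_c(0.1)\le\frac{1-14d}{1-11.2\,d}\,R(\sigma,0.1)
\le(1-2.4\,\delta)\,R(\sigma,0.1).
\]
At the upper threshold, Eq.~(\ref{lip}) gives
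$R(\sigma,0.9)\le R_c(0.9)+0.9\,\delta\le(1+0.12\,\delta)R_c(0.9)$.
Hence $G\le(1-2\delta)\,G_c$.

{\em Just above the transition, $\sigma>\sigma_c$ and
$\theta:=F_0(\sigma)\le0.015$.} By Eq.~(\ref{theta}), $\sigma<1.026$ and
$\delta\le\sigma\theta$. The two response thresholds are
$0.1+0.9\,\theta\le0.1135$ and $0.9+0.1\,\theta<0.902$. By convexity, the
slope of $R_c$ to the right of $0.1$ is at least
\[
\frac{m_{1.01}(0.1)-m_1(0.07)}{0.03}>0.16 ,
\]
and its slope to the left of $0.902$ is at most
\[
\frac{m_1(0.91)-m_{1.01}(0.902)}{0.008}<114 .
\]
Together with Eq.~(\ref{lip}), these bounds give
\begin{align*}
r_{0.1}&\ge R_c(0.1)+0.16\times0.9\,\theta-1.026\times0.1135\,\theta
\ge(1+2.4\,\theta)\,R_c(0.1),\\
r_{0.9}&\le R_c(0.9)+114\times0.1\,\theta\le(1+1.5\,\theta)\,R_c(0.9).
\end{align*}
Hence $G\le(1-0.8\,\theta)\,G_c\le(1-0.7\,\delta)\,G_c$.

{\em Strong coupling, $\sigma>\sigma_c$ and $\theta>0.015$.} At the two
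thresholds $1-F$ equals $0.9(1-\theta)$ and $0.1(1-\theta)$. By
Eqs.~(\ref{main}) and~(\ref{theta}), $r/U(F)$ is at least $0.091$ at the
lower threshold and at most $0.901$ at the upper one. Therefore
\[
G\le\frac{0.901}{0.091}\times\frac{9(9+\theta)}{1+9\theta}<708 .
\]

In the first and last regimes,
$\Delta\le\Delta^c+10\log_{10}(708/729)<\Delta^c-0.1$. In the other two,
$\Delta\le\Delta^c+10\log_{10}(1-0.7\,\delta)\le\Delta^c-3\delta$. This
proves Eq.~(\ref{peak}).\hfill$\square$

\medskip
The arguments use no information on the dimension, the growth rate or the
loop structure of the network. They do use duality, which fails when
elements have a refractory period. We have therefore not proved either
statement for the $n$-state automaton of Ref.~\cite{KC}. Within the
two-state model, the 10\%--90\% bound remains open for
$\sigma_c\ge71/9$. The exact location of the peak remains open for
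$\sigma_c>1.01$, which includes the nearest-neighbour chain and square
lattice. The bound~(\ref{crit}) is tight as $\sigma_c\to1$, and we expect
the true gain in low dimensions to be considerably larger.

We turn to the possible relevance for sensory tissue. The wiring of an
electrically coupled cell layer is rarely known in detail, so predictions
that do not depend on it are useful. One follows from Eq.~(\ref{key})
with $\sigma'=\sigma$. With time measured in units of the mean duration
of an excitation, every subcritical homogeneous network of this type
obeys
\begin{equation}
\label{test}
r\le\frac{F}{\chi}+\frac{F^2}{1-F}\,.
\end{equation}
Here $\chi$ is the slope of the response curve at the origin, and also
the mean avalanche size. Equation~(\ref{test}) has no adjustable
parameter, and mean-field theory satisfies it with equality. A measured
response curve that violates it would point to an ingredient outside the
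model, such as refractoriness, inhibition or unequal elements.

The mean-field response is usually regarded as an approximation, to be
trusted when the connectivity is large. For homogeneous two-state
networks it is also a bound: at a given reduced coupling, no wiring is
less sensitive. For hypercubic lattices and regular trees in particular,
the 28.6~dB of the critical random network is a guaranteed minimum.

\end{document}
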